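# Sharp exponential loss in posterior error bounds for prior-driven time-limited balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian smoothing for large linear time-invariant systems, the forward model is often replaced by a reduced model whose order is chosen from Hankel singular values. For prior-driven time-limited balanced truncation, we determine by how much the errors in the posterior mean and covariance can exceed the sum of the truncated values. Fix the observation times, the last of which is $t_n$, and a horizon $T\ge t_n$. For stable systems of dimension $d$ with real spectrum, the worst-case factor is $\exp((\frac12+o(1))d^2t_n/T)$ as $d\to\infty$, and it is reached when a single state is truncated. For general stable systems it is $\exp(\Theta(d^2))$ at every rank. If the dynamics enlarge the prior covariance by at most a factor $\gamma$ on $[0,T]$, then the factor is at most $\exp(\frac12(\gamma-1)t_n/T)$ times a polynomial in $d$ and $\gamma$, and the constant $\frac12$ is again optimal. Thus small truncated values do not by themselves guarantee an accurate posterior, although for compatible priors they do so up to a polynomial factor.

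## 1. Introduction

In a linear Gaussian inverse problem, one infers a parameter $p$ with a Gaussian prior from data $m=Gp+\epsilon$, where $G$ is linear and $\epsilon$ is Gaussian noise. The posterior is then described by its mean and covariance. In the smoothing problem, $p$ is the initial state of a linear time-invariant (LTI) system, so each application of $G$ requires a simulation. Model order reduction lowers this cost, and one would like to know in advance which reduced order is enough.

König and Lie [7] study this question for prior-driven balanced truncation (PD-BT) and its time-limited version (PD-TLBT). The latter is attractive because the data cover a finite interval and because it applies to unstable systems. Their Theorem 4.2 bounds the posterior errors of PD-TLBT by an expression that contains Gramians of the reduced system. They interpret it as a guarantee that the posterior is accurate whenever the truncated Hankel singular values (HSVs) are small. We determine how far such a guarantee can hold.

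### 1.1. Contributions

Throughout, $d$ is the state dimension, $r$ the reduced order and $\tau_r$ the sum of the truncated time-limited HSVs. The observation times and the horizon are fixed.

First, we construct problems on which PD-TLBT fails, in the sense that its normalized mean and covariance errors are at least $1/3$. For large $d$ this happens for stable systems with real spectrum and identity prior, with $r=d-1$ and
$$\tau_r\le T\exp\!\big(-(\tfrac12-o(1))\,d^2t_n/T\big).$$
At every other rank it happens with $\frac1{12}$ in place of $\frac12$ (Theorem 4.2). An upper bound shows that $\frac12$ is the exact constant for real spectra (Theorem 3.1). If the dimension is unrestricted, or if instability is allowed, then the covariance error can be close to its maximal value for arbitrarily small $\tau_1$, even with a large gap between the HSVs (Proposition 4.1).

Second, we identify a property of the prior that limits the loss. Suppose the dynamics enlarge the prior covariance by at most a factor $\gamma$ up to time $T$. Then the errors are at most $\tau_r\exp((\gamma-1)t_n/(2T))$ times a polynomial in $d$ and $\gamma$, whether or not the system is stable (Theorem 3.1). An advection example shows that this exponent cannot be reduced by any constant factor (Theorem 4.5).

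These results do not contradict the inequality in [7, Theorem 4.2]. They show that its right-hand side need not be small when $\tau_r$ is.

### 1.2. Related literature

Balancing was adapted to smoothing problems in [12] and combined with finite horizons in [6]. The prior-driven system was introduced in [8]. Posterior error bounds for likelihood-informed reduced models, which form a different class, are given in [11].

Time-limited balancing goes back to [3]. It is well known that it need not preserve stability [5, 10]. Error bounds of $\mathcal H_2$ type are proved in [1, 14]. When the bound of [14] is written in terms of the truncated HSVs, it contains a remainder that need not be small.

The closest result to ours is Redmann's bound $2c_T\tau_r$ on the $L_2(0,T)$ gain of the error system [13, Corollary 2.3]. Here $c_T$ is the exponential of a system-dependent quantity. We are not aware of an earlier example showing that an exponential factor is necessary. Our examples show that its exponent is asymptotically optimal; see Section 5.

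Our upper bounds use Redmann's energy functional, but only on short intervals. They also use endpoint inequalities for exponential sums due to Kós [9] and Erdélyi [2]. Bounding an impulse response pointwise by a nuclear norm is an idea from [4].

### 1.3. Outline

Section 2 describes the setting. Section 3 contains the upper bounds and Section 4 the lower bounds. We discuss consequences in Section 5 and conclude in Section 6. Appendix A collects auxiliary results, which Appendix B uses to prove Theorem 4.2.

### 1.4. Notation

We write $\|\cdot\|$ for Euclidean norms, $L_2$ norms and the induced operator norms, and $\preceq$ for the semidefinite order. A matrix is *stable* if its eigenvalues have negative real parts. The operator $a\otimes b$ maps $f$ to $\langle f,b\rangle a$. For operators, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm.

## 2. Preliminaries

### 2.1. Setting

**Assumption 2.1.** The state and the data satisfy
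$$\dot x=Ax,\qquad x(0)=p\sim\mathcal N(0,\Gamma_{\rm pr}),\qquad m_k=Cx(t_k)+\epsilon_k .$$
Here $A\in\mathbb R^{d\times d}$, $0<t_1<\dots<t_n\le T$, and the $\epsilon_k\sim\mathcal N(0,I)$ are independent of each other and of $p$. With $\Gamma(t)=e^{At}\Gamma_{\rm pr}e^{A^\top t}$, the Gramians
$$P=\int_0^T\Gamma(t)\,dt,\qquad Q=\int_0^Te^{A^\top t}C^\top Ce^{At}\,dt$$
are positive definite.

A general noise covariance $\Gamma_\epsilon$ is covered by replacing $C$ with $\Gamma_\epsilon^{-1/2}C$. The *growth constant* of the prior is the least $\gamma\in[1,\infty]$ such that
$$\Gamma(t)\preceq\gamma\,\Gamma_{\rm pr}\qquad(0\le t\le T).\tag{2.1}$$
Priors that are compatible in the sense of [12], that is, $A\Gamma_{\rm pr}+\Gamma_{\rm pr}A^\top\preceq0$, have $\gamma=1$.

### 2.2. Prior-driven time-limited balancing

The HSVs $\sigma_1\ge\dots\ge\sigma_d>0$ are the square roots of the eigenvalues of $PQ$, and $\tau_r=\sum_{j>r}\sigma_j$. A rank $1\le r<d$ is *admissible* if $\sigma_r>\sigma_{r+1}$. We only consider admissible ranks, for which the reduced forward model is unique.

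Let $\Pi=W_rV_r^\top$, with $V_r^\top W_r=I$, be the spectral projector of $PQ$ for its $r$ largest eigenvalues. PD-TLBT has the system matrix $A_r=V_r^\top AW_r$. It replaces the blocks $Ce^{At_k}$ of the forward model by $CW_re^{A_rt_k}V_r^\top$. For a factorization $\Gamma_{\rm pr}=LL^\top$, the full and reduced impulse responses are
$$h(t)=Ce^{At}L,\qquad h_r(t)=CW_re^{A_rt}V_r^\top L .$$

We use three invariances.

- A change of state coordinates leaves $h$, $h_r$, the HSVs and $\gamma$ unchanged.
- Multiplying $C$ by a positive number multiplies $h$, $h_r$ and the HSVs by that number.
- Measuring time in units of $T$ divides the HSVs by $T$. We therefore take $T=1$ in all constructions.

### 2.3. Posterior errors

Let $M$ and $\widehat M$ have the block rows $h(t_k)$ and $h_r(t_k)$. As observed in [7], these matrices are square roots of the exact and reduced prior-preconditioned Hessians. With $Z=(I+M^\top M)^{-1}$, the posterior covariance and mean are
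$$\Gamma_{\rm pos}=LZL^\top,\qquad \mu_{\rm pos}(m)=LZM^\top m .$$
Hats denote the same quantities formed from $\widehat M$. We use the normalized errors
$$E_{\rm cov}=\frac{\|\Gamma_{\rm pos}-\widehat\Gamma_{\rm pos}\|}{\|\Gamma_{\rm pr}\|},\qquad E_{\rm mean}=\max_{\|m\|=1}\frac{\|\mu_{\rm pos}(m)-\widehat\mu_{\rm pos}(m)\|}{\|\Gamma_{\rm pr}\|^{1/2}} .$$
Both are at most $1$. We say that PD-TLBT *fails* if both are at least $1/3$.

Part (a) of the next lemma is an elementary global variant of [7, Theorem 3.1].

**Lemma 2.2.**

(a) Both errors are at most $\frac54\|M-\widehat M\|$.

(b) If $L=I$, $\|\widehat M\|=1$ and $\|M\|\le1/6$, then PD-TLBT fails.

*Proof.* With $\Delta=M-\widehat M$,
$$\widehat Z-Z=\widehat Z(\Delta^\top M+\widehat M^\top\Delta)Z,$$
$$ZM^\top-\widehat Z\widehat M^\top=\widehat Z(\Delta^\top-\widehat M^\top\Delta M^\top)(I+MM^\top)^{-1}.$$
Part (a) follows from $\|Z\|\le1$ and $\|ZM^\top\|\le\frac12$, which also hold with hats. In (b) we have $\|I-\widehat Z\|=\|\widehat Z\widehat M^\top\|=\frac12$, whereas $\|I-Z\|$ and $\|ZM^\top\|$ are at most $1/6$. ∎

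## 3. Posterior error bounds for time-limited balancing

**Theorem 3.1 (upper bounds).** Under Assumption 2.1, PD-TLBT of any admissible rank satisfies
$$\max\{E_{\rm cov},E_{\rm mean}\}\le 675\,d^5\Big(\sum_{k=1}^nt_k^{-2}\Big)^{1/2}F\,\tau_r ,$$
where one may take

1. $F=\exp(2d^2t_n/T)$ if $A$ is stable;
2. $F=\exp(d^2t_n/(2T))$ if $A$ is stable with real spectrum;
3. $F=\gamma^2\exp((\gamma-1)t_n/(2T))$ if (2.1) holds with $\gamma<\infty$.

In the third case $A$ need not be stable, and all eigenvalues of $A_r$ have real part at most $(\gamma-1)/(2T)$.

For the proof we use balanced coordinates. Then $P=Q=\Sigma=\operatorname{diag}(\sigma_j)$, and $A_r$ and $\Sigma_r$ are the leading $r\times r$ blocks of $A$ and $\Sigma$. Let $\beta>0$ satisfy
$$\Gamma(T)\preceq2\beta P,\qquad e^{A^\top T}C^\top Ce^{AT}\preceq2\beta Q .\tag{3.1}$$
The Lyapunov equations for the Gramians then give
$$A\Sigma+\Sigma A^\top+LL^\top\preceq2\beta\Sigma,\qquad A^\top\Sigma+\Sigma A+C^\top C\preceq2\beta\Sigma .\tag{3.2}$$
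All leading subsystems inherit (3.2).

For the least such $\beta$, Redmann's constant is $c_T=e^{\beta T}$. The next result replaces this exponential by a polynomial in $\beta$ times the actual growth of the reduced model,
$$\rho(t)=\max_{0\le s\le t}\|\Sigma_r^{-1/2}e^{A_rs}\Sigma_r^{1/2}\|\ge1 .$$

**Proposition 3.2.** For $0<t\le T$,
$$\|h(t)-h_r(t)\|\le 60\,d\,(1+\beta t)^2\rho(t)\,\tau_r/t .$$

*Proof.* Let $q=\lfloor\beta t\rfloor+1$ and $\theta=t/q$, so that $\beta\theta\le1$. Let $\Psi_j(s)$ be $e^{A_js}$ padded with zeros to size $d\times d$. Thus $\Psi_d(s)=e^{As}$. Define operators into and out of $L_2(0,\theta)$ by
$$(\mathcal O_jx)(s)=C\Psi_j(s)x,\qquad \mathcal R_ju=\int_0^\theta\Psi_j(s)Lu(s)\,ds ,$$
and write $\Phi=\Psi_d(\theta)$ and $\Psi=\Psi_r(\theta)$.

*Short intervals.* We first show that
$$\|\Sigma^{1/2}(\Phi-\Psi)\Sigma^{1/2}\|,\quad\|(\mathcal O_d-\mathcal O_r)\Sigma^{1/2}\|,\quad\|\Sigma^{1/2}(\mathcal R_d-\mathcal R_r)\|\ \le\ 2e\tau_r .\tag{3.3}$$
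Following [13], put $x_\pm(s)=(\Psi_d(s)\pm\Psi_{d-1}(s))x_0$. Then $\dot x_\pm=Ax_\pm\mp g$, where only the last entry of $g$ is nonzero. The last entries of $x_+$ and $x_-$ agree. Hence the terms containing $g$ cancel in the derivative of
$$Y=x_-^\top\Sigma x_-+\sigma_d^2\,x_+^\top\Sigma^{-1}x_+ ,$$
and (3.2) gives $\dot Y\le2\beta Y-\|Cx_-\|^2$. Since $Y(0)\le4\sigma_d^2\|\Sigma^{-1/2}x_0\|^2$, we obtain
$$\|\Sigma^{1/2}x_-(\theta)\|^2+\int_0^\theta\|Cx_-\|^2\,ds\le4e^2\sigma_d^2\|\Sigma^{-1/2}x_0\|^2 .$$
The same argument applies to $\Psi_j-\Psi_{j-1}$, with $\sigma_j$ in place of $\sigma_d$. Summing the resulting norm bounds over $j>r$ gives the first two estimates in (3.3). The third is the second for the transposed system.

*Propagation.* The operator $\mathcal E=\mathcal O_d\Phi^{q-1}\mathcal R_d-\mathcal O_r\Psi^{q-1}\mathcal R_r$ equals
$$\mathcal O_d\Phi^{q-1}(\mathcal R_d-\mathcal R_r)+\sum_{j=0}^{q-2}\mathcal O_d\Phi^{q-2-j}(\Phi-\Psi)\Psi^j\mathcal R_r+(\mathcal O_d-\mathcal O_r)\Psi^{q-1}\mathcal R_r .$$
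For $j<q$ we have $(j+1)\theta\le T$, so the definition of $Q$ gives $\|\mathcal O_d\Phi^j\Sigma^{-1/2}\|\le1$. Integrating the first inequality of (3.2) for the reduced system gives $\mathcal R_r\mathcal R_r^*\preceq e^{2\beta\theta}\Sigma$. Hence $\|\Sigma^{-1/2}\Psi^j\mathcal R_r\|\le e\rho(t)$. By (3.3),
$$\|\mathcal E\|\le2e^2(q+1)\rho(t)\tau_r .$$

*Point evaluation.* The operator $\mathcal E$ has rank at most $2d$ and the continuous kernel $(h-h_r)(t-\theta+s+s')$. Expand this kernel in its singular functions and integrate over $s\in[0,\theta]$ with $s'=\theta-s$. By the Cauchy–Schwarz inequality, each term contributes at most its singular value. Therefore
$$\theta\,\|h(t)-h_r(t)\|\le2d\,\|\mathcal E\| .\tag{3.4}$$
The claim follows from $q+1\le2q$, $q\le1+\beta t$ and $8e^2<60$. ∎

*Proof of Theorem 3.1.* Let $f(s)=\sum_{j=1}^da_je^{\lambda_js}$ with $\operatorname{Re}\lambda_j\ge0$. Kós [9] proved that
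$$|f(0)|\le2d\,\|f\|_{L_2(0,1)} ;$$
see also [2, Section 1]. For real $a_j$ and $\lambda_j$, the factor $2d$ can be replaced by $d$ [2, Theorem 4.1]. By continuity, both inequalities extend to confluent exponents.

Apply them, with $t=T(1-s)$, to the entries of $v^\top e^{At}L$ and $Ce^{At}v$ for $v\in\mathbb R^d$. This gives (3.1) with $\beta=2d^2/T$ in case 1, and with $\beta=d^2/(2T)$ in case 2. In both cases (3.2) gives $\rho(t)\le e^{\beta t}$.

In case 3, test (2.1) with a left eigenvector $v$ of $A$. Since $P\succ0$ implies $v^*\Gamma_{\rm pr}v>0$, every eigenvalue of $A$ has real part at most $(\log\gamma)/(2T)$. Kós's inequality for the shifted matrix gives (3.1) with $\beta=2\gamma d^2/T$.

Moreover, (2.1) implies $\Gamma(T)\preceq\gamma\Gamma(t)$ for all $t\in[0,T]$. Using this at $t=0$ and then averaging it over $t$, we find
$$AP+PA^\top=\Gamma(T)-\Gamma_{\rm pr}\preceq(1-\gamma^{-1})\Gamma(T)\preceq\frac{\gamma-1}{T}P .$$
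The leading block of this inequality gives $\rho(t)\le e^{(\gamma-1)t/(2T)}$ and the statement about eigenvalues.

Finally, $(1+\beta T)^2\le9d^4$ in cases 1 and 2, and $(1+\beta T)^2\le9\gamma^2d^4$ in case 3. Combine Proposition 3.2 with Lemma 2.2(a) and $\|M-\widehat M\|^2\le\sum_k\|h(t_k)-h_r(t_k)\|^2$. ∎

## 4. Lower bounds for time-limited balancing

The time-limited HSVs are the nonzero singular values of the Hankel operator
$$(H_hf)(t)=\int_0^Th(t+s)f(s)\,ds,\qquad 0\le t\le T .$$
This operator depends on $h$ up to time $2T$, long after the last observation. A feature of $h$ near $2T$ can therefore create a strongly unstable reduced pole.

### 4.1. No bound in terms of the truncated values alone

**Proposition 4.1.** Let $s_1>s_2>0$. There is a sequence of problems with one output and a prior of rank one such that, for $r=1$,
$$\sigma_1\to s_1,\qquad\tau_1\to s_2,\qquad E_{\rm cov}\to(1+ns_2^2/T^2)^{-1}.$$
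One can require either that $d=2$, or that $A$ is stable and diagonal.

*Proof.* Let $T=1$. Suppose that $h$ is scalar, that $\sigma_1>\sigma_2$, and that $H_hu=\sigma_1u$ with $\|u\|=1$. In balanced coordinates, $Ce^{At}W_1=V_1^\top e^{At}L=\sqrt{\sigma_1}\,u(t)$, and $A_1=W_1^\top QAW_1/\sigma_1=\langle u,u'\rangle$. Thus
$$h_1(t)=\sigma_1u(0)^2\exp\!\big(\tfrac t2(u(1)^2-u(0)^2)\big).\tag{4.1}$$

Let $f_\nu(t)=e^{\nu t}/\|e^{\nu\cdot}\|$ and $h(t)=s_1e^{\nu t}/\|e^{\nu\cdot}\|^2+s_2$, with norms in $L_2(0,1)$. This is a system with two states, and $H_h=s_1f_\nu\otimes f_\nu+s_2\,1\otimes1$. As $\nu\to\infty$ we have $\langle f_\nu,1\rangle\sim\sqrt{2/\nu}$. Hence $\sigma_j\to s_j$ and, for a suitable sign of $u$, $\langle u,f_\nu\rangle\to1$. The eigenvalue equation now gives
$$\langle u,1\rangle\sim\frac{s_1\sqrt{2/\nu}}{s_1-s_2},\qquad u(0)\sim\frac{s_2\sqrt{2/\nu}}{s_1-s_2},\qquad u(1)\sim\sqrt{2\nu}.$$
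By (4.1), $h_1(t_k)\to\infty$, whereas $h(t_k)\to s_2$. This proves the claim for $d=2$, because $E_{\rm cov}=|Z-\widehat Z|$ for a prior of rank one.

For the stable version, fix $\nu$. By the Weierstrass theorem in the variable $e^{-t}$, we can approximate $h$ in $C^1[0,2]$ by combinations of $e^{-t},e^{-2t},\dots$. These have minimal realizations with stable diagonal $A$. The identity $f(t+s)=f(t)+\int_0^sf'(t+y)\,dy$ writes $H_f$ as a rank-one operator plus a product of two Hilbert–Schmidt operators. Its nuclear norm is therefore at most $\max|f|+\max|f'|$. So $\sigma_1$ and $\tau_1$ converge along the approximation. The eigenfunctions $u=H_hu/\sigma_1$ converge uniformly, so (4.1) converges too. A diagonal sequence completes the proof. ∎

### 4.2. Dependence on the state dimension

The following theorem is our main result. We prove it in Appendix B.

**Theorem 4.2 (lower bound in the dimension).** Fix the observation times, the horizon and $0<\eta<1$. For all sufficiently large $d$ and every $1\le r<d$, there is a problem with $d$ states, $d$ outputs, $\Gamma_{\rm pr}=I$ and a stable matrix $A$ with real spectrum, on which PD-TLBT of rank $r$ fails although
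$$\tau_r\le T\exp\!\Big(-(1-\eta)\max\Big\{\frac{r^2}2,\frac{(d-r)^2}4\Big\}\frac{t_n}T\Big).$$

Let $K(d,r)$ be the supremum of $TE_{\rm cov}/\tau_r$ over all problems of dimension $d$ with stable $A$ and admissible $r$. Let $K_{\rm real}(d,r)$ be the supremum over those with real spectrum.

**Corollary 4.3.** For fixed observation times and horizon,
$$\lim_{d\to\infty}\frac{\log K_{\rm real}(d,d-1)}{d^2}=\lim_{d\to\infty}\max_r\frac{\log K_{\rm real}(d,r)}{d^2}=\frac{t_n}{2T}.$$
For all large $d$, uniformly in $1\le r<d$,
$$\frac{t_n}{12T}\le\frac{\log K_{\rm real}(d,r)}{d^2}\le\frac{\log K(d,r)}{d^2}\le\frac{2t_n}{T}+o(1).$$
The same statements hold with $E_{\rm mean}$ in place of $E_{\rm cov}$.

*Proof.* Combine Theorems 3.1 and 4.2. The maximum in Theorem 4.2 is at least $d^2/(2+\sqrt2)^2$, and $(2+\sqrt2)^2<12$. ∎

The constant $\frac12$ has a simple origin. Near the end of the horizon, $d^{-2}$ times differentiation of polynomials of degree less than $d$ behaves like the operator $Vf(x)=\int_x^1f$ on $L_2(0,1)$. This operator has no eigenvalues. However, $V1=\frac12+(\frac12-x)$, so projecting out the function $\frac12-x$ creates the eigenvalue $\frac12$. The work in Appendix B is to build a prior for which PD-TLBT discards almost exactly this direction.

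The next lemma converts an unstable reduced pole into a posterior error.

**Lemma 4.4.** Let $T=1$ and $L=\Gamma_{\rm pr}^{1/2}$. Suppose that, for some $\varepsilon>0$,
$$\Gamma_{\rm pr}\succeq\varepsilon^2I,\qquad C^\top C\succeq\varepsilon^2I,\qquad\|C\|\|L\|\max_{0\le t\le1}\|e^{At}\|^2\le b,$$
and that $A_r$ has a real eigenvalue $\lambda$. Then $\|h_r(t)\|\ge\varepsilon^2e^{\lambda t}$ for all $t\ge0$.

If $\zeta=b\varepsilon^{-2}e^{-\lambda t_n}\le1/(6\sqrt n)$, then rescaling $C$ and changing coordinates gives a problem with $\Gamma_{\rm pr}=I$ and $\sigma_1\le\zeta$, on which PD-TLBT of rank $r$ fails.

*Proof.* Let $A_r\xi=\lambda\xi$, normalized so that $\psi=W_r\xi$ is a unit vector. Then $h_r(t)L^{-1}\psi=e^{\lambda t}C\psi$, which gives the first claim. In particular, $\|\widehat M\|\ge\varepsilon^2e^{\lambda t_n}$. Also $\|M\|\le\sqrt n\,b$ and $\sigma_1\le(\|P\|\|Q\|)^{1/2}\le b$. Divide $C$ by $\|\widehat M\|$, pass to the state $L^{-1}x$, and apply Lemma 2.2(b). ∎

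### 4.3. Dependence on the prior

**Theorem 4.5 (lower bound in the growth constant).** For $0<\eta<1$ there is $c_\eta$ with the following property. For every $\gamma>1$ there is a problem with $d\le c_\eta\gamma$, stable $A$, $\Gamma_{\rm pr}=I$ and growth constant at most $\gamma$, for which PD-TLBT of rank one has the pole
$$A_1\ge(1-\eta)\frac{\gamma-1}{2T}.$$
If $\gamma$ exceeds a threshold depending on $\eta$, $n$ and $t_n/T$, then the problem can be chosen so that PD-TLBT of rank one fails although
$$\tau_1\le T\exp\!\Big(-(1-\eta)\frac{(\gamma-1)t_n}{2T}\Big).$$

*Proof.* Let $T=1$ and $\kappa=\gamma-1$. Take a small $\theta>0$, let $d$ be the least even integer with $d\ge\gamma/\theta^2$, and put $\delta=\theta/d$. All implied constants below are absolute.

Let $A$ be real and skew-symmetric, with eigenvalues $\pm i\pi(j-\frac12)$ for $1\le j\le d/2$. Let $k_0$ be a real unit vector whose coordinates in an orthonormal eigenbasis all have modulus $d^{-1/2}$, and put $k_t=e^{At}k_0$. Computing in that basis gives
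$$k_{t+2}=-k_t,\qquad\langle k_0,k_1\rangle=0,\qquad\int_{-1}^1k_t\otimes k_t\,dt=\frac2dI,\qquad\|k_t-k_s\|\le2d|t-s| .$$

Choose $\Gamma_{\rm pr}=I+\kappa\,k_{\delta-1}\otimes k_{\delta-1}$ and $C^\top C=I+\kappa\,k_{1-\delta}\otimes k_{1-\delta}$. Then $\Gamma(t)\preceq\gamma I\preceq\gamma\Gamma_{\rm pr}$, and
$$P=I+\kappa\int_{\delta-1}^{\delta}k_t\otimes k_t\,dt,\qquad Q=I+\kappa\int_{-\delta}^{1-\delta}k_t\otimes k_t\,dt .$$
Each integral has norm at most $2/d$. Modulo $2$, the two intervals cover $[-\delta,\delta]$ twice, miss $[1-\delta,1+\delta]$, and cover the rest once. Since $\kappa/d\le\theta^2$, it follows that
$$PQ=\Big(1+\frac{2\kappa}d\Big)I+\frac{2\kappa\theta}d\big(k_0\otimes k_0-k_1\otimes k_1+O(\theta)\big).$$

For small $\theta$, the largest eigenvalue of $PQ$ is therefore simple. It has a left eigenvector $v=k_0+O(\theta)$ and the right eigenvector $Pv$. Using $AP+PA^\top=\Gamma(1)-\Gamma_{\rm pr}$, we obtain
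$$A_1=\frac{v^\top APv}{v^\top Pv}=\frac\kappa2\,\frac{\langle v,k_\delta\rangle^2-\langle v,k_{\delta-1}\rangle^2}{v^\top Pv}=\frac\kappa2\,(1+O(\theta)).$$
Choose $\theta=\theta(\eta)$ so that $A_1>(1-\eta/2)\kappa/2$. Subtracting a sufficiently small positive multiple of $I$ from $A$ makes it stable and preserves both this inequality and (2.1). Passing to the state $\Gamma_{\rm pr}^{-1/2}x$ gives the first claim.

For the second, apply Lemma 4.4 in the original coordinates, with $\varepsilon=1$ and $b=\gamma$. Then $\tau_1\le d\zeta$, and the factor $d\gamma$ is absorbed in the exponential for large $\gamma$. ∎

In the original coordinates, this example is a weakly damped spectral discretization of advection. Its system matrix is normal, and its prior covariance has condition number $\gamma$. The loss is thus exponential in the condition number of the prior.

## 5. Discussion

**Gaps between the HSVs.** A large gap does not prevent a loss that is exponential in $d^2$. In Step 3 of Appendix B, choose $\varphi$ close to $e^{a(x-1)}$ with $a$ large. The limiting kernel is then within $O(e^{-a})$, in $L_2$, of the rank-one kernel $e^{-a(x+x')}$. Hence $\sigma_1/\sigma_2$ exceeds any prescribed number, while $\langle1,w\rangle\ne0$. Steps 4 and 5 then give failure with $\tau_1\le T\exp(-cd^2t_n/T)$ for large $d$, where $c>0$ depends on the prescribed gap.

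**Comparison with PD-BT.** The proof of Proposition 3.2 also applies to the infinite-horizon Gramians, with $\beta=0$ and $\rho=1$. In the examples of Theorem 4.2 for $r=1$ and $r=d-1$, estimate (B.1) shows that the infinite-horizon HSVs are exponentially small as well, once $C$ has been rescaled. So PD-BT is exponentially accurate on the same problems on which PD-TLBT fails.

**Optimality of Redmann's constant.** For stable systems with real spectrum, the proof of Theorem 3.1 gives $c_T\le e^{d^2/2}$. Take $\theta=T/d$ and $t=T-\theta$. The kernel $(h-h_r)(t-\theta+s+s')$ on $[0,\theta]^2$ describes the error system from inputs on $[0,\theta]$ to outputs on $[t,T]$. The argument for (3.4) therefore bounds the $L_2(0,T)$ gain of the error from below by $\theta\|h(t)-h_r(t)\|/(2d)$. By Lemma 4.4, this is at least $e^{(1-\eta)d^2/2}\tau_r$ in our examples with $r=d-1$ and large $d$. Hence $c_T$ in [13, Corollary 2.3] cannot be replaced by $d^{O(1)}c_T^{\,\alpha}$ for any $\alpha<1$.

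**Safeguards.** For stable $A$, Proposition 3.2 shows that any loss beyond a polynomial in $d$ must come from $\rho(t_n)$. This number can be computed from the reduced model alone. By Theorem 3.1, the exponential factor is also bounded if one takes $T\ge d^2t_n$ for stable $A$, or $T\ge\gamma t_n$ when $\gamma$ is finite.

## 6. Conclusion

The truncated time-limited HSVs control the posterior errors of PD-TLBT only up to an exponential factor. We found the asymptotically exact exponent in terms of the dimension for stable systems with real spectrum, and in terms of the growth constant of the prior up to polynomial factors. These are worst-case statements, and they are consistent with the good performance on the benchmarks in [7].

Three questions remain open. For stable systems with complex spectrum, we only know that the worst-case constant in front of $d^2t_n/T$ lies between $\frac12$ and $2$. We have not determined how this constant depends on $r/d$. Finally, we have not tried to optimize the polynomial factor in Theorem 3.1.

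## Appendix A. Auxiliary results

All function spaces are real. On $L_2(0,1)$ define
$$Vf(x)=\int_x^1f(x')\,dx',\qquad Rf(x)=f(1-x),\qquad U_\varphi f(x)=\int_0^x\varphi(x-x')f(x')\,dx' .$$
With $\varphi$ extended by zero, $U_\varphi R$ and $RU_\varphi$ have the symmetric kernels $\varphi(x+x'-1)$ and $\varphi(1-x-x')$.

**Lemma A.1.** Let $w_0$ be either $1$ or $\sqrt{12}(\frac12-x)$, and let $\delta>0$. There is $\varphi\in C_c^\infty(0,1)$ such that the largest singular value of $U_\varphi$ is simple and has a unit right singular vector within $\delta$ of $w_0$.

*Proof.* Let $g=1$ in the first case and $g(x)=-e^{2x}$ in the second. The compact operator $B=U_g+U_g^*$ has kernel $g(|x-x'|)$. We claim that its largest eigenvalue is $1$, and that this eigenvalue is simple with eigenvector $w_0$. This is clear for $g=1$.

In the second case, $y=Bf$ is the unique solution of
$$y''-4y=-4f,\qquad y'(0)=-2y(0),\qquad y'(1)=2y(1).$$
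Hence $Bw_0=w_0$. An eigenfunction for an eigenvalue $\mu\ge1$ satisfies these boundary conditions and $f''=a^2f$, where $a=2\sqrt{1-1/\mu}\in[0,2)$. Its even and odd parts about $\frac12$ do the same. A nonzero even part requires $a\tanh(a/2)=2$, which is impossible. A nonzero odd part requires $\tanh(a/2)=a/2$, so $a=0$. This proves the claim.

Put $U=I+\varepsilon U_g$. Then $U^*U=I+\varepsilon(B+\varepsilon U_g^*U_g)$. For small $\varepsilon>0$, the top of its spectrum is therefore a simple isolated eigenvalue, with a unit eigenvector $w_1$ within $\delta/2$ of $w_0$.

Let $\psi_k=k\,1_{[0,1/k]}$. The operators $U_{\psi_k}$ are contractions and converge strongly to $I$. So the compact convolution operators $U_{\psi_k}U$ have norms tending to $\|U\|$. If a unit vector $f$ attains the norm of $U_{\psi_k}U$, then $\|Uf\|\ge\|U_{\psi_k}U\|$. For large $k$, every such $f$ is thus arbitrarily close to $\pm w_1$. In particular, the top singular space is one-dimensional. Finally, approximate the kernel $\psi_k+\varepsilon\psi_k*g$ in $L_2(0,1)$ by a function in $C_c^\infty(0,1)$. ∎

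Let $\Lambda_j$ be the Legendre polynomials with $\Lambda_j(1)=1$, and let $I_j=[j^2/d^2,(j+1)^2/d^2)$. On $L_2(0,\infty)$ define
$$\mathcal J_df(y)=1_{[0,d^2]}(y)\sum_{j\ge0}\Big(\int_{I_j}f\Big)\Lambda_j(1-2y/d^2),\qquad\mathcal Jf(y)=\int_0^\infty f(x)J_0(2\sqrt{xy})\,dx ,$$
where $J_0$ is the Bessel function. The operator $\mathcal J_d$ is a contraction, since it maps the normalized indicators of the $I_j$ to an orthonormal system and vanishes on their orthogonal complement. The Hankel transform $\mathcal J$ is unitary and self-adjoint.

Write $\mathsf H[g]$ for the operator on $L_2(0,\infty)$ with kernel $g(y+y')$. Its squared Hilbert–Schmidt norm is $\int_0^\infty yg(y)^2\,dy$.

**Lemma A.2.** As $d\to\infty$, both $\mathcal J_d$ and $\mathcal J_d^*$ converge strongly to $\mathcal J$. For $\chi\in C_c^\infty[0,\infty)$,
$$\mathsf H[\mathcal J_d\chi]\to\mathcal J\,\mathsf H[-\chi']\,\mathcal J$$
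in the Hilbert–Schmidt norm.

*Proof.* The Mehler–Heine formula [15, Theorem 8.1.1] states that $\Lambda_j(1-z^2/(2j^2))\to J_0(z)$ locally uniformly. Since $|\Lambda_j|\le1$ on $[-1,1]$, it follows that $\mathcal J_df\to\mathcal Jf$ pointwise for continuous $f$ of compact support. As $\|\mathcal J_df\|\le\|\mathcal Jf\|$, the convergence holds in $L_2$, and it extends to all $f$ by density. The adjoints are contractions converging weakly to a unitary operator, so they converge strongly.

Let $e_a(x)=e^{-ax}$ for $a>0$, and let $\widehat\chi$ be the Laplace transform of $\chi$. Using $\mathcal Je_a=a^{-1}e_{1/a}$, we find for $a\ne b$ that
$$\langle\mathsf H[\mathcal J\chi]\mathcal Je_a,\mathcal Je_b\rangle=\frac{a\widehat\chi(a)-b\widehat\chi(b)}{a-b}=\langle\mathsf H[-\chi']e_a,e_b\rangle .$$
By uniqueness of Laplace transforms, $\mathsf H[\mathcal J\chi]=\mathcal J\mathsf H[-\chi']\mathcal J$. In particular, $\int y(\mathcal J\chi)^2dy=\int x\chi'^2dx$.

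If a compactly supported $f$ has mean $c_j$ on $I_j$, then the Legendre three-term recurrence gives
$$\int_0^\infty y(\mathcal J_df)^2\,dy=\frac12\sum_{j\ge0}(j+1)(c_{j+1}-c_j)^2 .\tag{A.1}$$
For $f=\chi$, the mean value theorem gives $c_{j+1}-c_j=2(j+1)d^{-2}\chi'(\xi_j)$ with $\xi_j\in I_j\cup I_{j+1}$. So (A.1) is a Riemann sum converging to $\int x\chi'^2dx$. Pointwise convergence and convergence of norms imply $\mathcal J_d\chi\to\mathcal J\chi$ in $L_2(y\,dy)$, which is the claim. ∎

Let $\mathcal U$ be the space of polynomials in $t$ of degree less than $d$, with the inner product of $L_2(0,1)$. Let $D$ be differentiation on $\mathcal U$. The *step representation* identifies the orthonormal basis $\ell_j(t)=\sqrt{2j+1}\,\Lambda_j(2t-1)$, $j<d$, with the functions $|I_j|^{-1/2}1_{I_j}(x)$. In this representation, operators on $\mathcal U$ are extended by zero to $L_2(0,1)$.

**Lemma A.3.** We have $\|D\|\le2d^2$. If $a_d,b_d\in\mathcal U$ both converge to $w$ in the step representation, then for every $z>0$,
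$$\langle(z-d^{-2}D)^{-1}a_d,b_d\rangle\to F_w(z):=\langle(z-V)^{-1}w,w\rangle .$$
For $w=\frac12-x$, the function $F_w$ has a simple zero at $z=\frac12$.

*Proof.* We have $D\ell_j=2\sum_i\sqrt{(2i+1)(2j+1)}\,\ell_i$, where the sum runs over $i<j$ with $j-i$ odd. In the step representation, the kernel of $d^{-2}D$ thus equals $2$ on these rectangles $I_i\times I_j$, and $0$ elsewhere.

This kernel is dominated by that of $2V$, so $\|(d^{-2}D)^k\|\le2^k/k!$. Every second interval $I_j$ carries asymptotically half the mass of a continuous function, so $d^{-2}D\to V$ strongly. The stated convergence follows from the Neumann series.

For $w=\frac12-x$ we have $(\frac12-V)1=-w$ and $(\frac12-V^*)1=w$. Hence $F_w(\frac12)=-\langle1,w\rangle=0$ and $F_w'(\frac12)=1$. ∎

## Appendix B. Proof of the lower bound in the dimension

We prove Theorem 4.2 with $T=1$. Steps 1–5 treat $r=d-1$ and $r=1$. Limits refer to $d\to\infty$, and implied constants may depend on $\eta$.

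**Step 1: polynomial systems.** Let $k_0\in\mathcal U$ represent evaluation at $0$, and let $f\in\mathcal U$. On the state space $\mathcal U$, consider the system matrix $D$, the output $p\mapsto p(0)$ and the prior covariance $f\otimes f$. Since $e^{Dt}p=p(\cdot+t)$, the Gramians of this system are
$$P_0=H_f^2,\qquad Q_0=I,$$
where $H_f$ is restricted to $\mathcal U$. We now choose $f$.

**Step 2: the choice for $r=d-1$.** We need to control the smallest singular value of $H_f$, so we construct its inverse.

Let $w_0=\sqrt{12}(\frac12-x)$. By Lemma A.3 there are $z_-<z_+$ with $z_->\frac12(1-\eta/2)$ and $F_{w_0}(z_-)<0<F_{w_0}(z_+)$. Since $Rw_0=-w_0$, Lemma A.1 provides $\varphi$ such that $U_\varphi R$ has a simple largest singular value, with a unit eigenvector $w$ satisfying
$$F_w(z_-)<0<F_w(z_+).$$

Choose $\chi\in C_c^\infty(1,\infty)$ with $-\chi'(x)=\varphi(x-1)$ on $[1,2]$, and put $\chi_d=\chi+d^{-1}1_{I_d}$. Let $c_j$ be the mean of $\chi_d$ on $I_j$. These means are uniformly bounded. They vanish for $j<d$, and $c_d=1/d$ for large $d$. Set
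$$g(y)=1_{[0,1]}(y)\sum_{j\ge d}(2j+1)c_j\Lambda_j(1-2y),$$
and define a symmetric operator $N$ on $\mathcal U$ by
$$\langle Np,q\rangle=\int_0^1\!\!\int_0^1g(y+y')\,p(1-y)\,q(1-y')\,dy\,dy' .$$

Rescaling $y$ by $d^2$ shows that, in the step representation, $N$ is the compression of $\mathcal J_d^*\mathsf H[\mathcal J_d\chi_d]\mathcal J_d$ to $L_2(0,1)$. By (A.1), the term $d^{-1}1_{I_d}$ contributes $O(d^{-1/2})$. Lemma A.2 and the compactness of $\mathsf H[-\chi']$ therefore give
$$\|N-U_\varphi R\|\to0 .$$
Thus $\|N\|=O(1)$, and the largest eigenvalue of $N^2$ is simple and separated from the others by a fixed gap. Its unit eigenvector $w_d$, suitably signed, converges to $w$.

We next show that $N^{-1}=H_f$ for some $f\in\mathcal U$. Let $p_i(t)=(1-t)^i/i!$ for $0\le i<d$. Then $\langle Np_i,p_l\rangle=\nu_{i+l-d+1}$, where
$$\nu_k=\int_0^1g(y)\frac{y^{d+k}}{(d+k)!}\,dy .$$
By orthogonality, $\nu_k=0$ for $k<0$. Rodrigues' formula gives
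$$\int_0^1\Lambda_j(1-2y)\frac{y^k}{k!}\,dy=\frac{(-1)^j\,k!}{(k-j)!\,(k+j+1)!}\qquad(k\ge j).$$
For $k\ge j\ge d$, this has modulus at most $\omega=d!/(2d+1)!$, with equality when $k=j=d$. Hence $|\nu_0|\ge\omega$, and $|\nu_k|=O(d^2)\,\omega$ for $k<d$.

It follows that the coefficients of the reciprocal power series $\sum\mu_kz^k=(\sum\nu_kz^k)^{-1}$ satisfy
$$|\mu_k|\le\omega^{-1}(1+O(d^2))^k\le e^{O(d\log d)}\qquad(0\le k<d).$$
Put $\mu_k=0$ for $k<0$, and define
$$f(t)=\sum_{k=0}^{d-1}\mu_{d-1-k}\frac{(2-t)^k}{k!}.$$
Then $f(t+s)=\sum_{i,l}\mu_{d-1-i-l}\,p_i(t)p_l(s)$. Since $\sum_l\mu_{d-1-i-l}\,\nu_{l+j-d+1}=\delta_{ij}$, we obtain $H_fNp_j=p_j$ for every $j$. Thus $H_f=N^{-1}$ and $\|f\|\le e^{O(d\log d)}$.

**Step 3: the choice for $r=1$.** By Lemma A.1 with $w_0=1$, choose $\varphi$ such that $RU_\varphi$ has a simple largest singular value, with a unit eigenvector $w$ satisfying $\langle1,w\rangle^2>1-\eta/2$. Denote the corresponding eigenvalue by $\alpha$.

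Let $\chi=RU_\varphi1$, extended by zero. Then $\chi\in C_c^\infty[0,1)$, and $\mathsf H[-\chi']$ is $RU_\varphi$ extended by zero. The function $g_d=\mathcal J_d\chi$ is a polynomial of degree less than $d$ on $[0,d^2]$. Define $f\in\mathcal U$ by
$$f(t)=\tfrac{d^2}2\,g_d\big(\tfrac{d^2}2(2-t)\big)\qquad(0\le t\le2),$$
so that $\|f\|=O(d)$.

The isometry $p\mapsto\check p(y)=\sqrt2\,d^{-1}p(1-2y/d^2)$ turns $H_f$, acting on $L_2(0,1)$, into the compression of $\mathsf H[g_d]$ to $L_2(0,d^2/2)$. By Lemma A.2, this converges in norm to $\mathcal J\mathsf H[-\chi']\mathcal J$. So $\|H_f\|=O(1)$, and the largest eigenvalue of $H_f^2$ is simple and separated from the others by a fixed gap. Its unit eigenvector $u\in\mathcal U$, suitably signed, satisfies $\check u\to\mathcal Jw$ and $H_fu=\alpha_du$ with $\alpha_d\to\alpha$.

Since $g_d\to\mathcal J\chi$ in $L_2$, the eigenvalue equation gives
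$$\check u(0)=\alpha_d^{-1}\langle g_d,\check u\rangle\to\alpha^{-1}\langle\chi,w\rangle=\langle1,w\rangle,$$
$$|\check u(d^2/2)|\le|\alpha_d|^{-1}\|g_d\|_{L_2(d^2/2,\infty)}\to0 .$$
Consequently,
$$\langle Du,u\rangle=\tfrac12\big(u(1)^2-u(0)^2\big)=\big(\tfrac14\langle1,w\rangle^2+o(1)\big)d^2 .$$

**Step 4: a stable problem with an unstable reduction.** For either choice of $f$, let $\varepsilon=(d\max_{0\le t\le1}\|e^{Dt}\|)^{-1}$ and set
$$A=D-d^{-1}I,\qquad\Gamma_{\rm pr}=f\otimes f+\varepsilon^2I,\qquad C=(k_0\otimes k_0+\varepsilon^2I)^{1/2}.$$
The only eigenvalue of $A$ is $-1/d$. From $D^d=0$, $\|D\|\le2d^2$ and $t^k/k!\le(2d)^ke^{t/(2d)}$ we get
$$\varepsilon^{-1}\le e^{O(d\log d)},\qquad\|e^{At}\|\le e^{O(d\log d)}e^{-t/(2d)}\quad(t\ge0).\tag{B.1}$$
The Gramians are positive definite. By Step 1 they satisfy
$$e^{-2/d}H_f^2\preceq P\preceq H_f^2+d^{-2}I,\qquad e^{-2/d}I\preceq Q\preceq(1+d^{-2})I .$$

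For $r=1$, this gives $PQ=H_f^2+o(1)$. Because of the spectral gap, the rank is admissible and $\Pi=u\otimes u+o(1)$. The difference of these two projectors has rank at most two. Hence, for large $d$,
$$\lambda:=A_1=\operatorname{trace}(\Pi A)=\langle Du,u\rangle+o(d^2)\ge(1-\eta/2)\,d^2/4 .$$

For $r=d-1$, we have $I\preceq\|N\|^2H_f^2$. Therefore $P^{-1}=N^2+o(1)$ and $(PQ)^{-1}=N^2+o(1)$. Again the rank is admissible, and $I-\Pi=a_d\otimes b_d$ with $a_d=w_d+o(1)$ and $b_d=w_d+o(1)$.

By Lemma A.3 and the intermediate value theorem, for large $d$ there is $z\in(z_-,z_+)$ such that $\psi=(z-d^{-2}D)^{-1}a_d$ is orthogonal to $b_d$. Then $\Pi\psi=\psi$. Since $\Pi a_d=0$, we also have $\Pi D\psi=d^2z\psi$. Hence, for large $d$, the matrix $A_{d-1}$ has the real eigenvalue
$$\lambda=d^2z-d^{-1}\ge(1-\eta/2)\,d^2/2 .$$

**Step 5: the posterior.** By (B.1), the bounds on $\|f\|$, and $\|k_0\|=d$, Lemma 4.4 applies with $b\varepsilon^{-2}\le e^{O(d\log d)}$. For large $d$, it gives a problem with $\Gamma_{\rm pr}=I$ on which PD-TLBT fails and
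$$\sigma_1+\dots+\sigma_d\le\exp\big(-\lambda t_n+O(d\log d)\big).\tag{B.2}$$
This proves the theorem for $r=1$ and $r=d-1$.

**Step 6: the remaining ranks.** If $r^2/2\ge(d-r)^2/4$, start from the example of dimension $r+1$ and rank $r$. Add $d-r-1$ decoupled scalar states with $\dot x=-x$, unit prior variance and output $\delta x$. For sufficiently small $\delta>0$, these states are all truncated and at most double $\tau_r$.

Otherwise, start from the example of dimension $d-r+1$ and rank one. Add $r-1$ decoupled scalar states with $\dot x=-x$, unit prior variance and output $x$. Their HSVs equal $(1-e^{-2})/2$, so by (B.2) they are all retained for large $d$.

In both cases the original block has dimension at least $2d/5$, so (B.2) applies uniformly in $r$. The rank $r$ is admissible, and both posteriors are block diagonal. PD-TLBT therefore still fails, and $\tau_r$ satisfies the stated bound for all sufficiently large $d$. ∎
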